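# Floor Plus Transient: A Short Proof of the Contraction Bound for Stochastic Operators with Bootstrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrapped algorithms such as temporal-difference (TD) learning take $K$ sampled steps toward a frozen target and then refresh it. Van der Werf, Rozada and Marques proved that the root-mean-square error of such a scheme decays geometrically to an explicit floor. We give a shorter proof of their theorem, with the same hypotheses and constants. The claimed bound is a floor plus a transient, and the triangle inequality lets us check the two parts separately. This removes the nonlinear scalar map, the quadratic equation and the case distinction of the earlier proof. The same argument gives the best possible stability condition, contraction factor and floor under these assumptions.

**Index Terms:** Reinforcement learning, target networks, stochastic contraction, finite-time bounds

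## 1. Introduction

TD learning [2] estimates a value function by regressing it on a target built from the estimate itself. In deep reinforcement learning, the target is computed from a copy of the parameters that is refreshed every $K$ steps [3]. A convergence analysis must therefore track both copies, under sampling noise that grows with each of them.

Periodic targets have been studied for linear approximation [4], through Jacobians of the update [5], and, without noise, as a sequence of optimization problems [6]. Van der Werf, Rozada and Marques [1] recently treated general sampled operators, extending the noisy contraction theorem of Larsson and Michelusi [7] to maps that depend on a target. The proofs in [1] and [7] share a plan. They bound the next error using a nonlinear function of the current one, find the floor by solving a quadratic equation, and examine the function on each side of the floor.

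We show that this function need not be studied. The solution of a linear recurrence is a constant solution plus a decaying one. Here the one-step estimate is the *length* of an affine expression, so the same superposition holds for upper bounds. Our contributions are:

**C1)** A self-contained proof of [1, Thm. 1] at full strength, whose induction step is one chain of inequalities.

**C2)** As a by-product, the optimal constants for a bound of this form, with an example that attains them.

Section 2 gives the setting and the proof, and then compares the proof with earlier ones. Section 3 contains the examples.

## 2. Convergence results via superposition

The model and the assumptions are those of [1].

**Notation and scheme.** We write $\|\cdot\|$ for the Euclidean norm (the spectral norm for matrices) and $(x)^+=\max(x,0)$. For a random $Z$, let
$$\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2},\qquad \operatorname{sd}(Z)=\|Z-\mathbb EZ\|_{L^2}.$$
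Random vectors satisfy the usual identity $\mathbb E\|Z\|^2=\|\mathbb EZ\|^2+\operatorname{sd}(Z)^2$.

A sampled map $\hat T_\theta(w;\xi)$ updates $w\in\mathbb R^d$, given a target $\theta\in\mathbb R^d$ and a sample $\xi\sim\mu$. Its mean is $T_\theta(w)=\mathbb E_\xi\hat T_\theta(w;\xi)$. For a period $K\ge1$ and a square-integrable $\theta_0$, the scheme is
$$
w_{t,0}=\theta_t,\qquad w_{t,k+1}=\hat T_{\theta_t}(w_{t,k};\xi_{t,k})\quad(0\le k<K),\qquad \theta_{t+1}=w_{t,K}. \tag{1}
$$
The history $H_{t,k}$ consists of $\theta_0$ and all samples drawn before $\xi_{t,k}$. It determines $\theta_t$ and $w_{t,k}$.

**Assumptions.** The first assumption controls the mean of an update, and the second its spread.

**Assumption 1 (Mean).** *There are $q\in[0,1)$ and $L_\theta\ge0$ such that, for all $w,w',\theta,\theta'$,*
$$
\|T_\theta(w)-T_\theta(w')\|\le q\|w-w'\|,\qquad \|T_\theta(w)-T_{\theta'}(w)\|\le L_\theta\|\theta-\theta'\|.
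$$

In every result below, $q+L_\theta<1$. The map $\theta\mapsto T_\theta(\theta)$ is then a contraction, so Banach's theorem gives a unique $\theta^\star$ with $T_{\theta^\star}(\theta^\star)=\theta^\star$. This point is also fixed by $\theta\mapsto T_\theta^K(\theta)$, so it is the $\theta^\star$ of [1].

**Assumption 2 (Spread).** *The sample $\xi_{t,k}$ has law $\mu$ and is independent of $H_{t,k}$. There are $\kappa_0,\kappa_w,\kappa_\theta\ge0$ such that, for all fixed $w,\theta$,*
$$
\operatorname{sd}\bigl(\hat T_\theta(w;\xi)\bigr)\le\kappa_0+\kappa_w\|w\|+\kappa_\theta\|\theta\|.
$$

### 2.1. TD learning as an instance

Consider i.i.d. transitions with bounded reward $r$ and bounded features $\phi,\phi'$ of the current and next states. Linear TD with step size $\alpha$ and discount $\gamma$ is (1) with
$$
\hat T_\theta(w;\xi)=(I-\alpha\phi\phi^\top)w+\alpha\gamma\,\phi\phi'^\top\theta+\alpha r\phi .
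$$
As noted in [1], the assumptions hold with
$$
q=\|I-\alpha\mathbb E[\phi\phi^\top]\|,\qquad L_\theta=\alpha\gamma\|\mathbb E[\phi\phi'^\top]\|,
$$
$$
\kappa_0=\alpha\operatorname{sd}(r\phi),\qquad \kappa_w=\alpha\operatorname{sd}(\phi\phi^\top),\qquad \kappa_\theta=\alpha\gamma\operatorname{sd}(\phi\phi'^\top),
$$
provided $q<1$. The proofs below do not use this structure.

### 2.2. Main result

Put
$$
\tilde q=\sqrt{q^2+\kappa_w^2},\qquad \tilde L_\theta=\sqrt{L_\theta^2+\kappa_\theta^2},\qquad \kappa_0'=\kappa_0+(\kappa_w+\kappa_\theta)\|\theta^\star\|.
$$

**Theorem 1 ([1, Thm. 1]).** *Let Assumptions 1 and 2 hold with $\tilde q+\tilde L_\theta<1$. Then, for all $t\ge0$,*
$$
\|\theta_t-\theta^\star\|_{L^2}\le\hat d+\rho^{\,t}\bigl(\|\theta_0-\theta^\star\|_{L^2}-\hat d\bigr)^+, \tag{2}
$$
*where*
$$
\rho=\tilde q^K+\tilde L_\theta\frac{1-\tilde q^K}{1-\tilde q},\qquad \hat d=\frac{\kappa_0'}{S-\kappa_w},\qquad S=\sqrt{(1-\tilde L_\theta)^2-q^2}.
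$$

The hypothesis gives $S>\kappa_w$, so $\hat d\ge0$. Let $\rho_k\geq 0$ denote $\rho$ with $k$ in place of $K$. The definitions of the constants then read
$$
\kappa_0'+\kappa_w\hat d=S\hat d,\qquad \rho_0=1,\qquad \rho_{k+1}=\tilde q\rho_k+\tilde L_\theta. \tag{3}
$$

*Proof.* The plane vectors $\mathbf a=(q,\kappa_w)$, $\mathbf b=(L_\theta,\kappa_\theta)$ and $\mathbf c=(q,S)$ have lengths $\tilde q$, $\tilde L_\theta$ and $1-\tilde L_\theta$. Hence
$$
\|\mathbf c+\mathbf b\|\le1,\qquad \|\rho_k\mathbf a+\mathbf b\|\le\rho_{k+1}. \tag{4}
$$

Suppose that $\|\theta_t-\theta^\star\|_{L^2}\le\hat d+e$ for some $e\ge0$. We show by induction on $k$ that
$$
\|w_{t,k}-\theta^\star\|_{L^2}\le x_k:=\hat d+\rho_ke,\qquad 0\le k\le K. \tag{5}
$$
The case $k=0$ is the supposition. Assume (5) for some $k<K$, and let $X=\|w_{t,k}-\theta^\star\|$ and $Y=\|\theta_t-\theta^\star\|$.

Given $H_{t,k}$, the vector $w_{t,k+1}-\theta^\star$ has mean $T_{\theta_t}(w_{t,k})-T_{\theta^\star}(\theta^\star)$, of norm at most $qX+L_\theta Y$ by Assumption 1. Its standard deviation is at most $\kappa_0'+\kappa_wX+\kappa_\theta Y$ by Assumption 2, since $\|w_{t,k}\|\le X+\|\theta^\star\|$ and $\|\theta_t\|\le Y+\|\theta^\star\|$. Therefore
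$$
\begin{aligned}
\mathbb E\|w_{t,k+1}-\theta^\star\|^2
&\le\mathbb E\bigl[(qX+L_\theta Y)^2+(\kappa_0'+\kappa_wX+\kappa_\theta Y)^2\bigr]\\
&\le(qx_k+L_\theta x_0)^2+(\kappa_0'+\kappa_wx_k+\kappa_\theta x_0)^2 &&\text{by Minkowski and (5)}\\
&=\bigl\|\hat d\,(\mathbf c+\mathbf b)+e\,(\rho_k\mathbf a+\mathbf b)\bigr\|^2 &&\text{by (3)}\\
&\le(\hat d+\rho_{k+1}e)^2 &&\text{by (4).}
\end{aligned} \tag{6}
$$
This proves (5). At $k=K$, it says that one outer iteration turns the bound $\hat d+e$ into $\hat d+\rho e$. Starting from $e=(\|\theta_0-\theta^\star\|_{L^2}-\hat d)^+$ gives (2). ∎

### 2.3. Sharper constants from the same proof

Choosing the constants so that (4) holds with equality improves the theorem.

**Corollary 2.** *Let Assumptions 1 and 2 hold with*
$$\lambda:=\|\mathbf a+\mathbf b\|=\sqrt{(q+L_\theta)^2+(\kappa_w+\kappa_\theta)^2}<1.$$
*Then (2) holds with $(\hat d,\rho)$ replaced by $(d^\circ,\sigma_K)$, where*
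$$
d^\circ=\frac{\kappa_0'}{\sqrt{1-(q+L_\theta)^2}-\kappa_w-\kappa_\theta},\qquad \sigma_0=1,\qquad \sigma_{k+1}=\|\sigma_k\mathbf a+\mathbf b\|,
$$
*and $\sigma_K\le\lambda$. The hypothesis of Theorem 1 implies $\lambda<1$, $d^\circ\le\hat d$ and $\sigma_K\le\rho$.*

*Proof.* Let $S^\circ=\sqrt{1-(q+L_\theta)^2}-\kappa_\theta$, which exceeds $\kappa_w$ because $\lambda<1$. With $\mathbf c^\circ=(q,S^\circ)$, we have
$$
\kappa_0'+\kappa_wd^\circ=S^\circ d^\circ,\qquad \|\mathbf c^\circ+\mathbf b\|=1. \tag{7}
$$
So the induction (5)–(6) applies unchanged with $(d^\circ,\mathbf c^\circ,\sigma_k)$ in place of $(\hat d,\mathbf c,\rho_k)$.

The map $z\mapsto\|z\mathbf a+\mathbf b\|$ is nondecreasing for $z\ge0$. Thus $\sigma_k\le1$ implies $\sigma_{k+1}\le\lambda$, and so $\sigma_K\le\lambda$.

Finally, suppose $\tilde q+\tilde L_\theta<1$. Then $\lambda<1$ by the triangle inequality. The first inequality in (4) gives $S\le S^\circ$, hence $d^\circ\le\hat d$. The second gives $\sigma_k\le\rho_k$ by induction. ∎

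### 2.4. Discussion

The probabilistic estimate in the first two lines of (6) is not new. It appears in Step 1 of the proof in [1] and, without a target, in [7, Eqs. (10)–(11)]. Reading it as a length in the plane, where the triangle inequality applies, is also taken from [1].

The proofs differ in how that length is split. In [1], the target term is separated off, which leaves the nonlinear function $g(x)=\sqrt{q^2x^2+(\kappa_wx+\kappa_0')^2}$. The remaining two steps of that proof then:

- show that $g$ is Lipschitz and monotone;
- merge two cases into a one-sided bound on its increments;
- solve a quadratic equation to identify $\hat d$;
- derive and unroll a recursion for the positive part of the error above $\hat d$.

The last two lines of (6) replace these steps. Splitting into floor and transient leaves only the two lengths in (4), and neither depends on the iterates. Because the induction carries bounds that never fall below the floor, no cases arise. We also need neither the Lipschitz constant of the $K$-step map, which [1] uses to construct $\theta^\star$, nor a separate check that second moments are finite.

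Even without a target, the argument is shorter than the one in [7], which solves a quadratic, distinguishes two cases and checks the sign of a derivative.

Comparison with an explicit majorant is a classical device. Dalalyan and Karagulyan [8, Lemma 9 of the arXiv version] use a majorant that stays above the floor for a related square-root recursion, which has no frozen target. Chandak [9] gives an elementary inductive analysis of contractive stochastic approximation in arbitrary norms. It concerns decreasing step sizes without a periodic target, and does not yield (2).

## 3. Examples

**A worst-case scheme.** Fix any $K\ge1$ and any nonnegative $q,L_\theta,\kappa_0,\kappa_w,\kappa_\theta$ with $q+L_\theta<1$. Let $\xi$ be a uniform random sign, and define on $\mathbb R^2$
$$
\hat T_\theta(w;\xi)=\Bigl(q\|w\|+L_\theta\|\theta\|,\ \ \xi\,\bigl(\kappa_0+\kappa_w\|w\|+\kappa_\theta\|\theta\|\bigr)\Bigr). \tag{8}
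$$
The mean is $(q\|w\|+L_\theta\|\theta\|,0)$. Both assumptions hold with the given constants, $\theta^\star=0$, and $\kappa_0'=\kappa_0$.

**Proposition 3 (Corollary 2 is optimal).** *Suppose that scheme (8) satisfies (2) for all $t$ and all deterministic $\theta_0$, with some $D\in[0,\infty)$ and $R\in[0,1)$ in place of $\hat d$ and $\rho$. Then $\lambda<1$, $R\ge\sigma_K$ and $D\ge d^\circ$.*

*Proof.* On every sample path,
$$
\|w_{t,k+1}\|=\bigl\|\,\|w_{t,k}\|\,\mathbf a+\|\theta_t\|\,\mathbf b+(0,\kappa_0)\bigr\|. \tag{9}
$$
Dropping $\kappa_0$ and inducting on $k$ gives $\|\theta_1\|\ge\sigma_K\|\theta_0\|$. Letting $\|\theta_0\|\to\infty$ in the assumed bound at $t=1$ gives $\sigma_K\le R<1$. If $\lambda\ge1$, monotonicity would give $\sigma_k\ge1$ for every $k$. Hence $\lambda<1$.

Now take $\|\theta_0\|=d^\circ$. By (7), the vector $d^\circ(\mathbf a+\mathbf b)+(0,\kappa_0)=d^\circ(\mathbf c^\circ+\mathbf b)$ has length $d^\circ$. By (9), every iterate then has norm $d^\circ$, and letting $t\to\infty$ gives $D\ge d^\circ$. ∎

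For schemes without a target, an example that diverges at the stability threshold appears in [7]. Proposition 3 concerns the worst case under Assumptions 1 and 2, and a particular TD problem may behave better.

**Size of the improvement.** The gain in the stability condition comes from the angle between $\mathbf a$ and $\mathbf b$. For $q=\kappa_\theta=0.6$ and $L_\theta=\kappa_w=0$, we have $\tilde q+\tilde L_\theta=1.2$ but $\lambda=0.6\sqrt2<1$, so only Corollary 2 applies. If $\mathbf a$ and $\mathbf b$ are parallel, the two conditions coincide and $\sigma_K=\rho$.

## 4. Conclusion

The finite-time bound of [1] follows from a one-step mean–variance estimate and two inequalities between plane vectors, one for the floor and one for the transient. Making both inequalities tight gives a stability condition, a contraction factor and a floor that cannot be improved without further assumptions.
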